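# Theoretical Analysis of the Number of ReLU Units Needed per Bit of Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine asymptotically how many ReLU units a feedforward network needs to approximate a quadratic map with error $\epsilon$. Known constructions spend order $\log(1/\epsilon)$ units on every multiplication, while known lower bounds charge this amount only once. We prove that the minimum is $(\rho/2+o(1))\log_2(1/\epsilon)$ in every $L^p$ norm with $1\le p<\infty$, where $\rho$ is the noncommutative rank of the Hessians. In particular, the product of two $N\times N$ matrices needs $(1+o(1))N^2\log_2(1/\epsilon)$ units, the same as their entrywise product. For any polynomial map of degree $q$ in $d$ variables, $O(d\log q)$ units per bit suffice in the uniform norm, however many terms and outputs it has. The lower bounds come from the volume of linear regions. The upper bounds come from a network in which one chain of folds carries many multiplications at once.

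## I. Introduction

Many results on the expressivity of deep ReLU networks rest on the approximation of polynomials. A network with $O(\log(1/\epsilon))$ units multiplies two numbers with error $\epsilon$ [2], so each further bit of accuracy costs a bounded number of units. We ask how large this cost per bit is when the target contains many products, as a matrix product or an attention score matrix does.

One line of research gives upper bounds by replacing each multiplication with its own subnetwork. The resulting cost per bit grows with the number of monomials of a polynomial [3], [4, Sec. 8.3], and it is $O(N^3)$ for a product of $N\times N$ matrices [5]. A better arithmetic algorithm lowers the count, but each remaining multiplication is still paid for. Refinements such as [6], [7], [8] trade width against depth.

Another line of research gives lower bounds through linear regions, whose number can grow exponentially with depth [9], [10]. The bounds in [2], [3], [8], [11] restrict the network to a line. They show that the cost per bit is positive, but they do not grow with the dimension. To our knowledge, it has remained open where the true cost lies between the two kinds of bounds, even for the product of a scalar and a vector.

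We start from the criterion of Esaki, Nakahara and Matsushima [1]. They measure a network by its *fineness*, the volume of its largest linear region, and they make it small by composing folds. Volume reflects all input directions at once, so it gives a lower bound that grows with the dimension. We show that this bound is asymptotically exact for quadratic maps.

The paper makes two contributions.

1. We find the exact cost per bit of every quadratic map in $L^p$ for $p<\infty$, and we find it within a factor of 6 in the uniform norm (Theorems 1 and 2).
2. We show that every polynomial map of degree $q$ in $d$ variables costs $O(d\log q)$ units per bit. For fixed $q$, this order is optimal whenever some Hessian is nonsingular at some point (Theorem 2).

## II. Definitions and Theoretical Facts

### A. Deep Neural Networks

Let $\sigma(t)=\max\{0,t\}$. As in [2], a unit may read the input and all earlier units. A network with $U$ units computes

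$$h_j=\sigma\big(\ell_j(x,h_1,\dots,h_{j-1})\big)\qquad(j=1,\dots,U),$$

where the $\ell_j$ are arbitrary real affine functions. We call a quantity *available* if it is an affine function of the input and the units. The outputs are available quantities.

Logarithms have base 2, and $\|\cdot\|$ is the maximum norm on $\mathbb R^m$.

**Definition 1.** For $F:[0,1]^d\to\mathbb R^m$ and $1\le p\le\infty$, let $U_p(F,\epsilon)$ be the least number of units of a network $G$ with $\|F-G\|_{L^p([0,1]^d)}\le\epsilon$.

We use three elementary facts. The third is the bit extraction of [17].

- **(F1)** An absolute value costs one unit, because $|t|=2\sigma(t)-t$. So does the maximum or minimum of two numbers. Hence clipping to an interval costs two units, and the median of three numbers costs four.
- **(F2)** If $b\in\{0,1\}$ and $|v|\le1$, then $bv=\sigma(v+2b-1)-b$ costs one unit.
- **(F3)** If an available number is within $1/4$ of an integer $Y\in[0,2^n)$, then $2n$ units give the binary digits of $Y$ exactly. Indeed, a clipped ramp from $2^{n-1}-3/4$ to $2^{n-1}-1/4$ gives the leading digit. We subtract its contribution and repeat.

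### B. The Rank of a Polynomial Map

**Definition 2.** Let $F=(F_1,\dots,F_m)$ be a polynomial map, and put $H_x(u,v)=\big(u^{\mathsf T}\nabla^2F_i(x)v\big)_{i=1}^m$. We define

$$\rho_x(F)=\min\{\operatorname{codim}V+\operatorname{codim}W:\ H_x(V,W)=0\},\qquad \rho(F)=\max_{x\in[0,1]^d}\rho_x(F),$$

where $V$ and $W$ range over the linear subspaces of $\mathbb R^d$.

If $F$ is not affine, then $1\le\rho(F)\le d$. Also, $\rho_x(F)$ is at least the rank of every linear combination of the Hessians at $x$.

By [12], $\rho_x(F)$ is the *noncommutative rank* of the span of these Hessians. For rational matrices it can be computed in polynomial time [13]. Our proofs use only Definition 2.

**Example 1.** Let $F(x,v)=xv$ with $x\in\mathbb R$ and $v\in\mathbb R^D$. Taking $V=W=\{x=0\}$ gives $\rho(F)\le2$. The Hessian of $xv_1$ has rank 2. Thus $\rho(F)=2$ for every $D$.

### C. Approximation and Linear Regions

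#### 1) Fineness and the Approximation Error

Fix a set of units, and consider the inputs at which exactly those units are positive. Substituting the units in order shows that this set of inputs is defined by affine inequalities. It is therefore convex, and the network is affine on it.

**Definition 3** (after [1]). We call these subsets of $[0,1]^d$ the *linear regions* of the network $G$. The *fineness* $I(G)$ is the largest of their volumes.

Unlike [1], we do not merge neighboring regions that carry the same affine map. A network with $U$ units has at most $2^U$ regions, so $I(G)\ge2^{-U}$. The next lemma bounds the error on a region by its volume alone, whatever its shape.

**Lemma 1.** Let $F$ be a polynomial map that is not affine, and let $\rho=\rho(F)$. There are a cube $Q\subset[0,1]^d$ of positive volume and a constant $c>0$ such that

$$\int_R\|F-\Lambda\|\,dx\ge c\operatorname{vol}(R)^{1+2/\rho} \tag{1}$$

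for every convex $R\subset Q$ and every affine map $\Lambda$. If $F$ is quadratic, we can take $Q=[0,1]^d$.

**Proof of Lemma 1.** Call a set of $\rho$ positions in a $d\times d$ array a *matching* if no two share a row or a column. For a point $x$ and an orthonormal basis $\mathbf b=(b_1,\dots,b_d)$, put

$$\theta(x,\mathbf b)=\max_{\text{matchings }P}\ \min_{(i,j)\in P}\|H_x(b_i,b_j)\|.$$

Let $x^*$ attain $\rho$, and suppose that $\theta(x^*,\mathbf b)=0$. Kőnig's theorem says that the largest number of nonzero entries in distinct rows and columns equals the least number of rows and columns covering all nonzero entries. Hence fewer than $\rho$ rows and columns cover the nonzero entries $H_{x^*}(b_i,b_j)$. The basis vectors of the uncovered rows and columns span spaces $V,W$ that contradict Definition 2.

So $\theta(x^*,\cdot)>0$. The function $\theta$ is continuous and the set of orthonormal bases is compact. Therefore $\theta\ge c_1>0$ for all bases and all $x$ in a small closed cube $Q\subset[0,1]^d$ containing $x^*$. For quadratic $F$, the function $\theta$ does not depend on $x$.

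Now let $\operatorname{vol}(R)>0$. By John's theorem, the closure of $R$ contains an ellipsoid

$$E=\Big\{x_0+\sum_i r_iy_ib_i:\ \sum_i y_i^2\le1\Big\}$$

with orthonormal axes $b_i$ and $\operatorname{vol}(E)\ge d^{-d}\operatorname{vol}(R)$. As a function of $y$, the polynomial $F-\Lambda$ has second derivatives $r_ir_jH_{x_0}(b_i,b_j)$ at the origin. All norms on the polynomial maps of degree at most $\deg F$ are equivalent. For a matching $P$ attaining $\theta(x_0,\mathbf b)$, we therefore get

$$\frac1{\operatorname{vol}(E)}\int_E\|F-\Lambda\|\,dx
\ge c_2\max_{(i,j)\in P}r_ir_j
\ge c_2\Big(\prod_{(i,j)\in P}r_ir_j\Big)^{1/\rho}
\ge c_3\Big(\prod_{i=1}^d r_i\Big)^{2/\rho}.$$

The last step holds because each index occurs at most twice in $P$ and $r_i\le\sqrt d$. Since $\operatorname{vol}(E)$ is a constant multiple of $\prod_ir_i$, this proves (1). ∎

For quadratic $F$, Lemma 1 gives $\|F-G\|_{L^\infty}\ge c\,I(G)^{2/\rho}$. Summing over the regions gives a bound in every $L^p$ norm.

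**Corollary 1.** For every polynomial map $F$ that is not affine and every $1\le p\le\infty$,

$$U_p(F,\epsilon)\ge\frac{\rho(F)}2\log\frac1\epsilon-C_F.$$

**Proof of Corollary 1.** The linear regions of a network $G$ with $U$ units cut $Q$ into at most $2^U$ convex sets $R$. By (1) and Jensen's inequality,

$$\|F-G\|_{L^p}\ge\|F-G\|_{L^1}\ge c\sum_R\operatorname{vol}(R)^{1+2/\rho}\ge c\operatorname{vol}(Q)^{1+2/\rho}\,2^{-2U/\rho}.$$

Taking logarithms proves the claim. ∎

#### 2) Folding and Rounding

For $\lambda>0$, put $T(t,\lambda)=\operatorname{dist}(t,\lambda\mathbb Z)$. This is the folding map of [1], [9], with the period as a second input.

Suppose that $|t|\le2^j\lambda$. Apply $t\mapsto|t-c\lambda|$ successively for $c=0,2^{j-1},2^{j-2},\dots,1/2$. Before the last fold, the value lies in $[0,\lambda]$ and is congruent to $\pm t$ modulo $\lambda$. Subtracting the final value from $\lambda/2$ therefore gives $T(t,\lambda)$. This uses $j+2$ units.

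Each step, including the final subtraction, sends a value $t$ to a value $t'=\pm(t-c\lambda)$. Hence

$$t^2-t'^2=2c\lambda t-c^2\lambda^2. \tag{2}$$

When $\lambda$ is constant, summing (2) shows that $t^2-T(t,\lambda)^2$ is available at no extra cost. This is the squaring identity of [2].

A fold gives the distance to the nearest multiple of $\lambda$, but it loses the side on which that multiple lies. Recovering the side with a second chain of folds would double the cost. The next lemma recovers it from a short checksum. We write $[y]$ for the integer nearest to $y$.

**Lemma 2.** Let $0<\delta\le1$, and let $w\ge1$ be an integer. There is a finite set $Z'\subset[-2^w,2^w]$, containing all multiples of $1/2$ in this interval, with the following property. For every $\xi>0$, some network with at most $(1+\delta)w+C_\delta$ units outputs $\lambda[t/\lambda]$ whenever

$$\tfrac12\le\lambda\le2,\qquad |t/\lambda|\le2^w,\qquad \operatorname{dist}(t/\lambda,Z')\ge\xi.$$

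It has a second output $\Theta(t,\lambda)$ with $\Theta(t,1)=t^2-T(t,1)^2$ for $|t|\le2^w$.

**Proof of Lemma 2.** Let $g=\lceil2/\delta\rceil$, $h=\lceil w/g\rceil$ and $N_i=2^{h(g-i)}$. Compute

$$u_0=t,\qquad u_i=T(u_{i-1},\lambda N_i)=T(t,\lambda N_i)\quad(i=1,\dots,g).$$

This takes $g(h+2)$ units. Summing (2) with $\lambda=1$ gives the output $\Theta$.

If $t/\lambda\notin\frac12\mathbb Z$, there is a unique sign vector $e\in\{\pm1\}^g$ with $u_{i-1}-e_iu_i\in\lambda N_i\mathbb Z$ for all $i$. Then

$$\lambda[t/\lambda]=t-e_1\cdots e_g\,u_g. \tag{3}$$

To find $e$, we use the available checksum

$$\tau:=\sum_{i=1}^g\frac{u_{i-1}}{N_i}\equiv\sum_{i=1}^g\frac{e_iu_i}{N_i}\pmod\lambda.$$

The pair $\psi(y)=\big(T(y,\lambda),T(y+\lambda/4,\lambda)\big)$ determines $y$ modulo $\lambda$. Since $|\tau|\le g2^h\lambda$, computing $\psi(\tau)$ costs $2h+O_g(1)$ units. For each of the $2^g$ sign vectors $e'$, compute

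$$\Delta(e')=\Big\|\psi(\tau)-\psi\Big(\sum_i e'_iu_i/N_i\Big)\Big\|.$$

The inner sums have magnitude at most $g\lambda/2$, so all these quantities together cost $O_g(1)$ further units. We have $\Delta(e)=0$.

Let $\lambda=1$ and $e'\ne e$. Then $\Delta(e')=0$ only if

$$2\sum_{i:\,e'_i\ne e_i}e_iu_i/N_i\in\mathbb Z. \tag{4}$$

Between consecutive multiples of $1/2$, the vector $e$ is constant and each $u_i$ is affine in $t$ with slope $\pm1$. The left side of (4) has nonzero slope there, because a nonempty signed sum of distinct powers of 2 is nonzero. Hence (4) holds for only finitely many $t\in[-2^w,2^w]$. Let $Z'$ consist of these points and the multiples of $1/2$ in this interval.

Each $\Delta(e')$ is continuous and positively homogeneous in $(t,\lambda)$. By compactness, there is $\kappa>0$ such that $\Delta(e')\ge\kappa$ for all admissible inputs and all $e'\ne e$. Thus $\sigma(1-\Delta(e')/\kappa)$ is exactly the indicator of $e'=e$. A sum of these indicators tells whether $e_1\cdots e_g=1$, and (F2) then gives (3).

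The total is $g(h+2)+2h+O_g(1)\le(1+\delta)w+C_\delta$ units. ∎

#### 3) The Relation Between the Rank and the Number of Units

**Theorem 1.** Let $F:[0,1]^d\to\mathbb R^m$ be a polynomial map of degree 2, and let $1\le p<\infty$. Then

$$\lim_{\epsilon\to0}\frac{U_p(F,\epsilon)}{\log(1/\epsilon)}=\frac{\rho(F)}2.$$

**Theorem 2.** Let $F:[0,1]^d\to\mathbb R^m$ be a polynomial map of degree $q\ge2$, and let $1\le p\le\infty$. Then

$$\frac{\rho(F)}2\le\liminf_{\epsilon\to0}\frac{U_p(F,\epsilon)}{\log(1/\epsilon)}\le\limsup_{\epsilon\to0}\frac{U_p(F,\epsilon)}{\log(1/\epsilon)}\le3d\,(1+\lfloor\log q\rfloor).$$

If $q=2$, the last bound can be replaced by $3\rho(F)$.

Neither theorem involves the number of multiplications in $F$. The reason is the following lemma. It multiplies a whole vector by a $K$-bit number with about one unit per bit.

**Lemma 3.** Let $0<\delta\le1$, and let $K,D\ge1$ be integers. There are a finite set $Z\subset[0,1]$ and a function $a$ on $[0,1]$ with $|x-a(x)|\le2^{-K}$ such that the following holds. For every $\xi>0$, there is a network with at most

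$$(1+\delta)K+2^{C_\delta\log^2(D+1)}$$

units which, for all $v\in[-1,1]^D$ and all $x\in[0,1]$ with $\operatorname{dist}(x,Z)\ge\xi$, outputs

- the vector $a(x)v$ exactly, and
- a number within $4^{-K}$ of $x^2$.

**Proof of Theorem 1.** The lower bound is Corollary 1. For the upper bound, write $H=H_x$, and take $V,W$ attaining $\rho=\rho(F)$. By the symmetry of $H$, we have $H(V\cap W,V+W)=0$. This pair has the same sum of codimensions, so we may assume $V\subset W$.

Extend a basis of $V$ to $W$, and then to a basis $b_1,\dots,b_d$ of $\mathbb R^d$. Give the vectors chosen at these three stages the weights $\omega_i=0$, $1/2$ and $1$, respectively. Then

$$\sum_i\omega_i=\frac\rho2,\qquad H(b_i,b_j)=0\ \text{ whenever }\ \omega_i+\omega_j<1. \tag{5}$$

Let $z_1,\dots,z_d$ be the coordinates in this basis, shifted and scaled so that they lie in $[0,1]$ on the cube. By (5), $F$ is an affine map plus a fixed linear combination of products $z_iz_j$ with $\omega_i+\omega_j\ge1$.

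Fix $\delta$ and $n\ge1$, and treat $i=1,\dots,d$ in order. If $\omega_i=0$, put $a_i=0$. Otherwise apply Lemma 3 with $K=\lceil\omega_in\rceil$ to the number $z_i$ and the vector

$$(1,y_1,\dots,y_{i-1},z_{i+1},\dots,z_d),$$

and put $a_i=a(z_i)$. In both cases put $y_i=z_i-a_i$. Then $y_i$ is available and $|y_i|\le2^{-\omega_in}$.

For $i<j$, we use the identity

$$z_iz_j=a_iz_j+a_jy_i+y_iy_j,$$

which also underlies double discretization in integer programming [18]. The first two terms are available. The third has magnitude at most $2^{-n}$ when $\omega_i+\omega_j\ge1$. A square $z_i^2$ is needed only when $\omega_i\ge1/2$, and then Lemma 3 supplies it with error at most $2^{-n}$.

We have approximated $F$ within $C_F2^{-n}$ outside finitely many slabs, whose total volume tends to 0 with $\xi$. Clip each output to the range of the corresponding component of $F$. This costs $2m$ units and bounds the error on the slabs independently of $\xi$. Since $p<\infty$, a small $\xi$ makes the $L^p$ error at most $2C_F2^{-n}$.

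By (5), the network has at most $(1+\delta)\rho n/2+C_{F,\delta}$ units. Take $n=\lceil\log(2C_F/\epsilon)\rceil$, let $\epsilon\to0$, and then let $\delta\to0$. ∎

**Proof of Theorem 2.** The lower bound is Corollary 1. It suffices to prove the upper bounds for $p=\infty$.

We first remove the exceptional set in Lemma 3 by the median method of [6]. Use that lemma with $K+1$ in place of $K$. Choose $\theta\in(0,1/2)$ smaller than every gap between points of $Z$, and run three copies on

$$x^{(i)}=(x+i\theta)/2\qquad(i=0,1,2).$$

If $\xi$ is small, at most one $x^{(i)}$ is within $\xi$ of $Z$. For each other copy, $2a(x^{(i)})v-i\theta v$ is within $2^{-K}$ of $xv$. So is the coordinatewise median of the three results. We obtain a *multiplier* that has error at most $2^{-K}$ on all of $[0,1]\times[-1,1]^D$ and uses at most $3(1+\delta)K+C_{\delta,D}$ units.

For $q=2$, use the coordinates from the proof of Theorem 1. At most $\rho$ indices have $\omega_i>0$, and every required product contains such an index. One multiplier for each of them, applied to $z_i$ and $(z_1,\dots,z_d)$, gives the bound $3\rho$.

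For general $q$, we build a list of approximate monomials, starting from the constant 1. There is one round for each $i=1,\dots,d$ and, within it, each $h=0,\dots,\lfloor\log q\rfloor$. In this round, a single multiplier multiplies $x_i^{2^h}$ by the whole list and by $x_i^{2^h}$ itself. We clip the results to $[0,1]$, append the products with list entries that have degree at most $q$, and keep $x_i^{2^{h+1}}$ for the next round.

By the binary expansion of the exponents, the list contains every monomial of degree at most $q$ after $L=d(1+\lfloor\log q\rfloor)$ rounds. A round turns an error bound $E$ into $2E+2^{-K}$, so the final errors are at most $2^{L-K}$. As $F$ is a linear combination of these monomials, $K=\log(1/\epsilon)+O_F(1)$ suffices. The network has at most $3(1+\delta)LK+C_{F,\delta}$ units, and $\delta$ is arbitrary. ∎

It remains to prove Lemma 3. A small case shows how multiplications can be shared.

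**Example 2.** Suppose that $a=\sum_{i,j=1}^kY_{ij}\alpha_i\beta_j$, where the $Y_{ij}$ are digits and $\alpha_i,\beta_j$ are constants. Form the $k^2$ products $P_{ij}=Y_{ij}(\alpha_iv_1+\beta_jv_2)$. Then

$$\sum_{i,j}\beta_jP_{ij}=av_1+v_2\sum_j\beta_j^2\sum_iY_{ij},\qquad
\sum_{i,j}\alpha_iP_{ij}=av_2+v_1\sum_i\alpha_i^2\sum_jY_{ij}.$$

The unwanted terms involve only the row and column sums of the digits. Thus $k^2+2k$ multiplications by small integers give both $av_1$ and $av_2$, instead of $2k^2$.

This cancellation is close to Schönhage's identity for disjoint matrix products [14] and to real interference alignment [15]. The saving is of the kind that Uhlig [16] found for Boolean circuits. Below we use an array with more axes, and we let the units that extract the digits perform the multiplications as well.

**Proof of Lemma 3.** The proof has three steps.

- **Step 1.** Arrange the digit positions in an array.
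- **Step 2.** Extract the digits of $x$, using periods that are slightly perturbed by $v$.
- **Step 3.** Separate the products and count the units.

**Step 1.** Put

$$\nu=2\lceil\log(D+1)\rceil,\qquad k=\lceil2\nu(D+2)/\delta\rceil,\qquad S=k^\nu,\qquad w=\lceil K/S\rceil.$$

Identify $s\in\{1,\dots,S\}$ with $(i_1,\dots,i_\nu)\in\{0,\dots,k-1\}^\nu$ through $s-1=\sum_\mu i_\mu k^{\mu-1}$. The place value of the $s$-th digit factors as

$$M_s:=2^{-ws}=2^{-w}\prod_{\mu=1}^\nu\alpha_\mu(s),\qquad \alpha_\mu(s):=2^{-wi_\mu k^{\mu-1}}.$$

A *line* in direction $\mu$ is a set of $k$ positions that differ only in $i_\mu$. There are $\nu S/k$ lines in all.

Since $\binom{\nu}{\nu/2}\ge2^{\nu/2}\ge D+1$, we can choose distinct sets $J_0,\dots,J_D\subset\{1,\dots,\nu\}$ of size $\nu/2$. Put $\gamma_j(s)=\prod_{\mu\in J_j}\alpha_\mu(s)$. For $j\ne l$, there is an index $\mu\in J_l\setminus J_j$. The factor $\alpha_\mu$ then cancels in $M_s\gamma_j/\gamma_l$, so

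$$M_s\gamma_j(s)/\gamma_l(s)\ \text{ is constant on each line in direction }\mu. \tag{6}$$

**Step 2.** For a constant $\eta\ge0$ chosen below, define the available quantities

$$\lambda_s=1+\eta\sum_{j=1}^Dv_j\frac{\gamma_j(s)}{\gamma_0(s)}.$$

Starting from $y_0=x$, consider the recursion

$$t_s=y_{s-1}/M_s,\qquad Y_s=[t_s/\lambda_s],\qquad y_s=y_{s-1}-M_s\lambda_sY_s\qquad(s=1,\dots,S). \tag{7}$$

First let $\eta=0$, and round ties upward. Then $|t_s|,|Y_s|\le2^w$. We define

$$a(x)=\sum_sM_sY_s,$$

so that $|x-a(x)|=|y_S|\le M_S/2\le2^{-K}/2$.

Let $Z'$ be given by Lemma 2 with parameters $\delta/2$ and $w+1$. Let $Z$ be the set of $x$ for which some $t_s$ lies in $Z'$ when $\eta=0$. Each $t_s$ has finitely many affine pieces, all of nonzero slope, so $Z$ is finite. Outside $Z$, the digits are locally constant and the $t_s$ are continuous. By compactness, there is $\xi'\in(0,1)$ such that $\operatorname{dist}(t_s,Z')\ge2\xi'$ for all $s$ whenever $\operatorname{dist}(x,Z)\ge\xi$.

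Implement (7) with $S$ copies of the network of Lemma 2 for this $\xi'$. Now take $\eta>0$ small. By induction on $s$, uniformly over all admissible $(x,v)$, we have $\lambda_s\in[1/2,2]$, and $t_s/\lambda_s$ is within $\xi'$ of its value at $\eta=0$. Hence Lemma 2 applies. The digit $Y_s$ is unchanged, because $Z'$ contains the half-integers in the relevant range. Thus every product $\lambda_sY_s$ is available exactly, and the digits do not depend on $v$.

The same units give the square. At $\eta=0$,

$$\sum_sM_s^2\,\Theta(t_s,\lambda_s)=\sum_s(y_{s-1}^2-y_s^2)=x^2-y_S^2.$$

Here $y_S^2\le4^{-K}/4$. By uniform continuity, the left side stays within $4^{-K}$ of $x^2$ when $\eta$ is small.

**Step 3.** Put $v_0=1/\eta$, so that $\lambda_s=\eta\sum_{j=0}^Dv_j\gamma_j(s)/\gamma_0(s)$. For each $l=1,\dots,D$, the following quantity is available:

$$\frac1\eta\sum_sM_s\frac{\gamma_0(s)}{\gamma_l(s)}\,\lambda_sY_s
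=a(x)v_l+\sum_{\substack{0\le j\le D\\ j\ne l}}v_j\sum_s\frac{M_s\gamma_j(s)}{\gamma_l(s)}\,Y_s. \tag{8}$$

For a line $\ell$, write $Y_\ell=\sum_{s\in\ell}Y_s$. By (6), the double sum in (8) is a fixed linear combination of the products $Y_\ell v_j$. It remains to compute these.

For small $\eta$, the available number $\sum_{s\in\ell}\lambda_sY_s$ is within $1/4$ of $Y_\ell$. The integer $Y_\ell+k2^w$ lies in $[0,k2^{w+1}]$, so it has at most $w+\log k+3$ binary digits. Extract them by (F3), and multiply each by $v_1,\dots,v_D$ using (F2). This costs $D+2$ units per binary digit. Multiplication by the constant $v_0$ is free. All products $Y_\ell v_j$ are now available, and subtracting their combination from (8) leaves $a(x)v_l$ exactly.

The number of units is at most

$$S\Big(\big(1+\tfrac\delta2\big)(w+1)+C_{\delta/2}\Big)+\frac{\nu S}k(D+2)(w+\log k+3).$$

We have $\nu(D+2)/k\le\delta/2$ and $wS\le K+S$. The count is therefore at most $(1+\delta)K+O_\delta(S\log k)$. Finally, $\log S=\nu\log k=O_\delta(\log^2(D+1))$. ∎

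The saving does not come from dense connections. Store each intermediate value $t$ of the folds and bit extractions in two units, as $\sigma(t)-\sigma(-t)$. Each such step then uses $O(1)$ nonzero weights. With $\delta=1$, Lemma 3 uses $O(K)+2^{O(\log^2(D+1))}$ nonzero weights in total. Units without a nonzero incoming weight can be deleted, so Corollary 1 also bounds the number of weights. Both theorems therefore hold for nonzero weights up to absolute constant factors.

## III. Calculations

This section evaluates the theorems on concrete maps. All values are proved, and no simulation is used.

### A. The Calculation for Matrix Products

Let $F(A,B)=AB$, where both $A\in[0,1]^{N_1\times N_2}$ and $B\in[0,1]^{N_2\times N_3}$ are inputs. Taking $V=W=\{A=0\}$ or $V=W=\{B=0\}$ gives $\rho(F)\le2N_2\min\{N_1,N_3\}$. The Hessian of $\sum_{i\le\min\{N_1,N_3\}}(AB)_{ii}$ has exactly this rank. By Theorem 1, the cost per bit is $N_2\min\{N_1,N_3\}$.

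Table I lists special cases. The entrywise product is added for comparison. The sum of its outputs has a nonsingular Hessian, so its rank is $2N^2$.

**Table I.** The exact cost per bit in $L^p$, $p<\infty$.

| Map | Products in the defining formula | Units per bit |
|---|---|---|
| Scalar times a vector of length $D$ | $D$ | $1$ |
| $N\times N$ matrix times a vector | $N^2$ | $N$ |
| Product of two $N\times N$ matrices | $N^3$ | $N^2$ |
| Entrywise product of two $N\times N$ matrices | $N^2$ | $N^2$ |
| Inner products of $N$ queries with $N$ keys in $\mathbb R^h$ | $N^2h$ | $Nh$ |

Every arithmetic algorithm for the second row needs $N^2$ multiplications [19]. So no choice of algorithm reaches the optimal order if each multiplication receives its own subnetwork.

The lower-order term can also be bounded. For $N\times N$ matrices with $N\ge2$, apply Lemma 3 to each entry $A_{ij}$ and the $j$-th row of $B$, with $K=\lceil\log(2N/\epsilon)\rceil$. Sum and clip as in the proof of Theorem 1. For $p<\infty$ and $\epsilon<1$, this gives

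$$U_p(F,\epsilon)\le(1+\delta)N^2\log(1/\epsilon)+N^{C_\delta\log N}.$$

### B. The Calculation for Polynomials of Higher Degree

Let $F$ list all $\binom{d+q}{q}$ monomials of degree at most $q$, where $q\ge2$. The Hessian of $\sum_ix_i^2$ is nonsingular, so $\rho(F)=d$. By Theorem 2, the cost per bit in the uniform norm lies between $d/2$ and $3d(1+\lfloor\log q\rfloor)$. For $q=3$, there are about $d^3/6$ outputs, and together they cost at most $6d$ units per bit.

## IV. Conclusion

For quadratic maps, the volume of linear regions determines the leading term of the number of ReLU units. Each bit of $L^p$ accuracy costs half the noncommutative rank of the Hessians. For polynomial maps of fixed degree with a nonsingular Hessian, the cost has the order of the input dimension.

These are statements about high accuracy. The constructions use skip connections and large weights, and their additive terms dominate when $\epsilon$ is moderate. We have not determined the exact constant in the uniform norm or for degree $q\ge3$, nor whether the factor $\log q$ is necessary.
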